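\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\widehat U}
\begin{document}
\begin{frontmatter}
\title{An $O(n^{m+1})$ algorithm for lot sizing with a fixed number $m$ of
all-units discount thresholds and variable inventory bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider single-item lot sizing over $n$ periods with all-units discounts,
arbitrary time-varying prices, linear holding costs, and period-specific
inventory bounds, without backlogging or order capacities. When the positive
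thresholds take a fixed number $m$ of values, the best published algorithm
uses $O_m(n^{m+2})$ arithmetic operations and $O_m(n^{m+1})$ space. We compute
an optimal plan in $O_m(n^{m+1})$ operations and $O_m(n^m)$ space. With
nonnegative setup costs, and minimum order quantities taken from the same $m$
values, the time is $O_m(n^{m+1}\log^2 n)$. The method removes the period
index from the dynamic program and sweeps the cumulative-purchase levels once.
Any set of candidate levels chosen independently of the prices needs
$\Omega_m(n^{m+1})$ elements in the worst case. For each $m\ge3$, an algorithm
with exponent below $m$ would decide satisfiability of Boolean formulas with
$N$ variables and size $S$ in time $(2-\delta)^NS^{O(1)}$ for some $\delta>0$.
When $m$ is part of the input, the problem is NP-hard, and W[1]-hard with
parameter $m$, even with at most one positive threshold per period.
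\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Under an all-units discount, an order that reaches a threshold is charged a
lower price on every unit. Optimal plans therefore tend to contain orders of
exactly threshold size. With several thresholds, the number of ways to combine
such orders grows quickly. Storage limits add a second difficulty, because a
cheap period can then supply only a restricted part of later demand.

\citet{papcritical} solves this problem for arbitrary prices and inventory
bounds in $O(n^3)$ operations with one threshold, and in $O_m(n^{m+2})$
operations with $m$ threshold values. That algorithm identifies
$O_m(n^{m+1})$ candidate levels of cumulative purchases and scans all of them
in each period. We show that one scan suffices for the whole horizon. Each
period can supply a certain interval of the cumulative-purchase axis. If the
axis is cut into pieces and each piece is assigned to a period that can supply
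it, a feasible plan results, even when the assigned periods repeat or are out
of order. A dynamic program thus needs to remember a level, but not a period.

\subsection{Related literature and positioning}
The extreme-point structure that we use goes back to \citet{florian1971},
\citet{love1973}, and \citet{swoveland1975}. For $m$ stationary breakpoints,
\citet{koca2014} obtain $O(n^{2m+3})$ time with piecewise-concave costs, and
\citet{papmonge} lowers this to $O(n^{m+2}\alpha(n))$, where $\alpha$ is the
inverse Ackermann function. For piecewise-linear costs, the bounds are
$O(n^{m+2}\log n)$ \citep{ou2017} and $O(n^{m+2})$ \citep{pappl}. These models
allow costs that are not subadditive, such as order capacities, and our
speedup does not apply to such costs. The grid algorithm of \citet{mehiri2026}
also keeps one layer per period; it takes $O(n^3)$ time for a constant minimum
order quantity. For all-units discounts with resale, \citet{li2012} give an
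$O(n^{m+3})$ algorithm, an $O(n^2)$ algorithm for one breakpoint, and an
NP-hardness proof for arbitrarily many breakpoints.

With one threshold and no setup costs, $O(n\log n)$ time is possible if prices
are non-increasing \citep{papmono} or storage is unlimited \citep{papuncap}.
Those algorithms are faster than ours in their special cases. Our main
interest is in several thresholds, with neither restriction.

The closest work is \citet{papcritical}. We take from it the tightened
cumulative bounds, the description of a discount by eligible lines, and the
form of the candidate levels. That paper and \citet{papuncap} also move whole
orders to earlier periods and merge them. This operation is exact with
unlimited storage but can violate finite bounds; Lemma~\ref{lem:tiling} gives
a version that respects the bounds. The link between inventory bounds and
production time windows appears in \citet{wolsey2006}. Lower envelopes of lines
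are a standard tool in lot sizing \citep{wagelmans1992}, and the Monge property
used for setup costs is the one exploited by \citet{papmonge}.

The consistency test in our reductions adapts the convexity argument of
\citet{behrend1946}, which \citet{abboud2014} and \citet{abboud2022} apply to
subset-sum problems. The use of formula satisfiability as a source of lower
bounds follows \citet{abboud2016}.

\subsection{Results and organization}
Theorem~\ref{thm:main} improves both the time and the space bound of
\citet{papcritical} by a factor of $n$, for every fixed $m$
(Table~\ref{tab:bounds}). In particular, the cubic time and quadratic space
used there for one threshold now suffice for two. Setup costs, which that model
excludes, add a factor $\log^2 n$ to our time bound. For $m\ge3$,
Theorem~\ref{thm:formula} shows that the exponent cannot fall below $m$ unless
formula satisfiability has an algorithm exponentially faster than exhaustive
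search. We do not close the gap between $m$ and $m+1$.

\begin{table}[htbp]\centering
\caption{Arithmetic time and working space, including plan recovery, for
arbitrary prices and inventory bounds and no setup costs.}\label{tab:bounds}
\begin{tabular}{lllll}
\toprule
&\multicolumn{2}{l}{\citet{papcritical}}&\multicolumn{2}{l}{Theorem~\ref{thm:main}}\\
Threshold values&Time&Space&Time&Space\\
\midrule
One&$O(n^3)$&$O(n^2)$&$O(n^2)$&$O(n)$\\
Two&$O(n^4)$&$O(n^3)$&$O(n^3)$&$O(n^2)$\\
Fixed $m$&$O_m(n^{m+2})$&$O_m(n^{m+1})$&$O_m(n^{m+1})$&$O_m(n^m)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} states the model. Section~\ref{sec:tiles} derives a
recurrence indexed by levels alone, and Section~\ref{sec:sweep} evaluates it.
Section~\ref{sec:lower} contains the lower bounds, including NP-hardness for
period-dependent thresholds, which \citet{papcritical} leaves open.
Section~\ref{sec:conclusion} concludes. Plan recovery is treated in
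\ref{app:recovery}.

\section{Model and preliminary reductions}\label{sec:model}
\subsection{Inventory and offers}
Period $t=1,\ldots,n$ has a demand $d_t$, an inventory bound $B_t$, and a unit
holding cost $h_t$, all finite and nonnegative. Continuous orders $x_t\ge0$
must satisfy
\[
 I_0=0,\qquad I_t=I_{t-1}+x_t-d_t,\qquad 0\le I_t\le B_t.
\]
The terminal inventory $I_n$ is either free or prescribed to be some
$b\in[0,B_n]$.

Let $0=Q_0<Q_1<\cdots<Q_m$, where $m\ge1$. Each period $t$ has a nonempty set
$J_t$ of \emph{offers}. Offer $j$ has a period $t(j)$, a minimum quantity
$q_j\in\{Q_0,\ldots,Q_m\}$, a fixed charge $K_j\ge0$, and a unit price
$p_j\ge0$. The total number of offers is $P\ge n$. We minimize
$C(x)=\sum_t(f_t(x_t)+h_tI_t)$, where $f_t(0)=0$ and
\[
 f_t(x)=\min\{K_j+p_jx:\ j\in J_t,\ q_j\le x\}\qquad(x>0).
\]
An empty minimum is $+\infty$, and a plan of infinite cost is infeasible. The
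optimal value is denoted by $\OPT$.

An \emph{all-units instance} has one offer per price tier, no fixed charges, a
tier starting at zero in every period, and prices that do not increase with
quantity within a period. The highest tier reached is then a cheapest eligible
offer, so this is exactly the model of \citet{papcritical}. A setup cost is
modeled by giving all offers of a period the same fixed charge. A minimum order
quantity is modeled by deleting the lower tiers. In all these cases
$P\le(m+1)n$.

\subsection{Cumulative purchases and supply windows}
Let $D_t=\sum_{s\le t}d_s$, $Y_t=\sum_{s\le t}x_s$, and $U_t=D_t+B_t$, except
that $U_n=D_n+b$ if the terminal inventory is prescribed. Define
\[
 \U_t=\min_{s\ge t}U_s,\qquad H=\U_n,\qquad
 \A=\{0\}\cup\{D_t,\U_t:1\le t\le n\}.
\]
The at most $2n+1$ elements of $\A$ are the \emph{anchors}. Put $E=[D_n,H]$
for free terminal inventory and $E=\{H\}$ otherwise. Since $Y$ is
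nondecreasing, the inventory constraints are equivalent to
\begin{equation}
 D_t\le Y_t\le\U_t\quad(1\le t\le n),\qquad Y_n\in E.\label{eq:feasible}
\end{equation}
We call $W_t=[D_{t-1},\U_t]$ the \emph{window} of period $t$. With
$c_j=p_j+\sum_{s\ge t(j)}h_s$ and $\kappa=\sum_th_tD_t$, the substitution
$I_t=Y_t-D_t$ gives
\begin{equation}
 C(x)+\kappa=\sum_{t:\,x_t>0}\min\{K_j+c_jx_t:\ j\in J_t,\ q_j\le x_t\}.
 \label{eq:cost}
\end{equation}

\subsection{Computational model}
Each exact arithmetic operation, comparison, or memory access has unit cost,
and space is the number of stored values. The threshold values are part of the
input and need not be commensurate. Constants in $O_m(\cdot)$ and
$\Omega_m(\cdot)$ depend only on $m$. We write $\log x$ for
$\max\{1,\log_2x\}$.

\section{A recurrence without a period index}\label{sec:tiles}
\subsection{A tiling representation}
A \emph{tile} is a triple $(u,v,j)$ with
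\[
 u<v,\qquad v-u\ge q_j,\qquad [u,v]\subseteq W_{t(j)}.
\]
Its cost is $K_j+c_j(v-u)$. It is \emph{tight} if $v-u=q_j$ and \emph{slack}
otherwise. A tight tile thus has one of the lengths $Q_1,\ldots,Q_m$.
A \emph{tiling} is a sequence of tiles $(y_{i-1},y_i,j_i)$,
$i=1,\ldots,\ell$, with $y_0=0$; the $y_i$ are its \emph{cut points}. It is
\emph{complete} if $y_\ell\in E$. No condition is placed on the sequence of
periods $t(j_1),\ldots,t(j_\ell)$.

\begin{lemma}[Tilings and plans]\label{lem:tiling}
Every feasible plan $x$ yields a complete tiling with at most $n$ tiles and
cost $C(x)+\kappa$. Conversely, given a complete tiling of cost $\Gamma$, let
$x_t$ be the total length of its tiles with offers in $J_t$. Then $x$ is
feasible and $C(x)+\kappa\le\Gamma$.
\end{lemma}
\begin{proof}
For a feasible plan, $[Y_{t-1},Y_t]\subseteq W_t$ by~\eqref{eq:feasible}.
Make each positive order a tile, using a minimizing offer in~\eqref{eq:cost}.

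For the converse, fix $t$. The tiles of periods $1,\ldots,t$ lie in $[0,\U_t]$,
because $\U$ is nondecreasing. Their interiors are disjoint, so $Y_t\le\U_t$.
Every point of $[0,D_t)$ belongs to a tile, and tiles of later periods start at
or above $D_t$. Hence the tiles of periods $1,\ldots,t$ cover $[0,D_t)$, and
$Y_t\ge D_t$. Also $Y_n=y_\ell\in E$.

If $x_t>0$, let $j$ have the least $c_j$ among the offers used by tiles of
period $t$. Then $q_j\le x_t$. Since fixed charges are nonnegative,
$K_j+c_jx_t$ is at most the total cost of those tiles. Now
apply~\eqref{eq:cost}.
\end{proof}

For example, $d=(0,8)$ and $B=(8,0)$ give $W_1=W_2=[0,8]$. Tiles on $[0,2]$,
$[2,6]$, and $[6,8]$ from periods $2$, $1$, and $2$ represent the plan $(4,4)$.

\subsection{Normal tilings}
Call a complete tiling \emph{normal} if it has at most $n$ tiles, at most one
slack tile lies between any two successive cut points in $\A$, and no slack
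tile follows the last cut point in $\A$. The next lemma is the usual
extreme-point argument, written for tilings.

\begin{lemma}[Normal form]\label{lem:normal}
A feasible instance has a normal tiling of cost $\OPT+\kappa$. Each of its cut
points has the form $a\pm\sum_{r=1}^mk_rQ_r$, where $a\in\A$ and the $k_r$ are
nonnegative integers with sum at most $n$.
\end{lemma}
\begin{proof}
For each sequence of $\ell\le n$ offers, minimize
$\sum_i(K_{j_i}+c_{j_i}(y_i-y_{i-1}))$ over the polytope
\[
 y_0=0,\quad y_\ell\in E,\quad y_i-y_{i-1}\ge q_{j_i},\quad
 y_{i-1}\ge D_{t(j_i)-1},\quad y_i\le\U_{t(j_i)}.
\]
Deleting intervals of length zero turns any feasible point into a complete
tiling of no greater cost. By Lemma~\ref{lem:tiling}, the least of these
finitely many optima is $\OPT+\kappa$. Choose a shortest sequence attaining it,
and an optimal vertex $y$. By minimality, no interval has length zero.

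Suppose that this tiling is not normal. Then there are indices $i<i'$ such
that tile $i$ is slack, tile $i'$ is slack or $i'=\ell+1$, and none of
$y_i,\ldots,y_{i'-1}$ is an anchor. Shift these coordinates by a common small
amount of either sign. Only slack tiles change length. The window and terminal
constraints on the shifted coordinates hold strictly, since their bounds are
anchors. Both shifts are feasible, which is impossible at a vertex.

In a normal tiling, every cut point is joined to an anchor on its left or its
right by at most $n$ tight tiles. This gives the stated form.
\end{proof}

\subsection{Two values per level}
Call a finite set $\V$ with $\A\subseteq\V\subseteq[0,H]$ \emph{sufficient} if
it contains every point of $[0,H]$ of the form in Lemma~\ref{lem:normal}.
For $1\le r\le m$, let $w_r(v)$ be the least cost of a tight tile on
$[v-Q_r,v]$.

We use two values at each level. The value $F$ describes tilings that have
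used only tight tiles since an anchor. The value $G$ describes tilings that
have also used one unrestricted tile, which we call a \emph{bridge}. Set
$F(0)=0$ and $G(0)=+\infty$, and let both functions be $+\infty$ outside $\V$.
For positive $v\in\V$, define
\begin{align}
 T(v)&=\min\{F(u)+K_j+c_j(v-u):\ u\in\V,\ (u,v,j)\text{ is a tile}\},
   \label{eq:T}\\
 G(v)&=\min\Bigl\{T(v),\ \min_{1\le r\le m}\bigl(G(v-Q_r)+w_r(v)\bigr)\Bigr\},
   \label{eq:G}\\
 F(v)&=\begin{cases}G(v),&v\in\A,\\
   \min_{1\le r\le m}\bigl(F(v-Q_r)+w_r(v)\bigr),&v\notin\A.\end{cases}
   \label{eq:F}
\end{align}

\begin{proposition}[Correctness of the recurrence]\label{prop:correct}
If $\V$ is sufficient, then $\min_{v\in\V\cap E}F(v)$ equals $\OPT+\kappa$ for
a feasible instance and $+\infty$ otherwise.
\end{proposition}
\begin{proof}
By induction on $v$, each finite value is the cost of a tiling ending at $v$.
By Lemma~\ref{lem:tiling}, a finite terminal value therefore implies
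feasibility and is at least $\OPT+\kappa$.

Now take the tiling of Lemma~\ref{lem:normal}. Between two successive cut
points in $\A$, designate the slack tile as the bridge, or any tile if all are
tight. Follow the tiling from the left. Up to the start of a bridge,
\eqref{eq:F} shows that $F$ is at most the cost accumulated so far. From the
end of the bridge to the next cut point in $\A$, \eqref{eq:T} and~\eqref{eq:G}
show the same for $G$. At that anchor $F=G$, and the argument repeats. The
final tight tiles are covered by~\eqref{eq:F}, so $F(y_\ell)\le\OPT+\kappa$.
\end{proof}

\section{A one-sweep algorithm}\label{sec:sweep}
Let $M=|\V|$. Handling each offer at each level in~\eqref{eq:T} would take
$\Theta(PM)$ operations, as in the layered algorithm. We instead process up to
$P$ levels together and handle each offer once per batch.

\subsection{Cells and active offers}
Offer $j$ is \emph{active} at $y$ if $D_{t(j)-1}+q_j\le y\le\U_{t(j)}$. For
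$u<v$,
\begin{equation}
 (u,v,j)\text{ is a tile}\iff
 u+q_j\le v\text{ and $j$ is active at both $u+q_j$ and $v$}.\label{eq:active}
\end{equation}
Let $X=\{a+Q_r:a\in\A,\ 0\le r\le m\}\cap[0,H]$. Partition $[0,H]$ into the
single points of $X$ and the open gaps between them. Cut each gap again
immediately after every $P$th point of $\V$ inside it. The resulting intervals
are the \emph{cells}. There are $O_m(n+M/P)$ cells, each containing at most $P$
points of $\V$. The set of active offers is constant on each gap, and hence on
each cell. The same is true of every $w_r$.

For a cell $I$ and $0\le r\le m$, let $J_r(I)$ be the set of offers active on
$I$ with $q_j=Q_r$, and put
\[
 S_r(I)=\{u\in\V:u+Q_r\in I\},\qquad
 \varphi_r(x)=\min_{j\in J_r(I)}(K_j+c_jx).
\]
We process the cells from left to right. On reaching $I$, we hold for each
offer the number
\[
 \beta_j=\min\{F(u)-c_ju:\ u\in\V,\ u+q_j\text{ lies in an earlier cell on
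 which $j$ is active}\}.
\]
By~\eqref{eq:active}, for positive $v\in\V\cap I$ the value $T(v)$ is the least,
over $0\le r\le m$, of the two quantities
\begin{gather}
 \min_{j\in J_r(I)}(K_j+\beta_j+c_jv),\label{eq:old}\\
 \min\{F(u)+\varphi_r(v-u):\ u\in S_r(I),\ u+Q_r\le v,\ u<v\}.\label{eq:new}
\end{gather}
The first covers the tiles for which $u+Q_r$ lies in an earlier cell. The
second covers those for which it lies in $I$. Before leaving $I$, we update
\begin{equation}
 \beta_j\gets\min\Bigl\{\beta_j,\ \min_{u\in S_r(I)}\bigl(F(u)-c_ju\bigr)\Bigr\}
 \qquad(j\in J_r(I),\ 0\le r\le m).\label{eq:update}
\end{equation}

\subsection{Processing one cell}
We use two standard facts. First, given $k$ lines sorted by slope and $k'$
sorted arguments, a lowest line at each argument can be found in $O(k+k')$
operations. One builds the lower envelope with a stack and scans it together
with the arguments. Second, call a matrix $(a_{ij})$ \emph{Monge} if
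$a_{ij}+a_{i'j'}\le a_{ij'}+a_{i'j}$ whenever $i<i'$ and $j<j'$. A minimum of
every row of a $k\times k'$ Monge matrix can be found with $O(k+k')$ operations
and entry evaluations \citep{aggarwal1987}.

\begin{lemma}[Work per cell]\label{lem:cell}
Fix $I$ and $r$, and let $s=|\V\cap I|+|S_r(I)|$. Suppose that the offers are
sorted by $c_j$ and that the required values of $F$ are known. If all fixed
charges are equal, then \eqref{eq:old} and~\eqref{eq:new} for all
$v\in\V\cap I$, and the update~\eqref{eq:update}, take $O(P+s)$ operations. For
arbitrary fixed charges they take $O(P+s\log^2P)$ operations. The space is
$O(P+s)$, and minimizers are obtained as well.
\end{lemma}
\begin{proof}
Extract $J_r(I)$ in sorted order in $O(P)$ operations. We may assume that it is
nonempty, and we discard infinite terms. Expression~\eqref{eq:old} is a lower
envelope of lines with slopes $c_j$, evaluated at the sorted points $v$. The
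inner minimum in~\eqref{eq:update} is a lower envelope of the lines
$c\mapsto F(u)-uc$, evaluated at the sorted points $c_j$. Both take $O(P+s)$
operations.

In~\eqref{eq:new}, the admissible $u$ form a prefix of $S_r(I)$ that grows with
$v$. If every fixed charge equals $K$, then $\varphi_r(x)=K+cx$ for $x>0$, where
$c=\min_{j\in J_r(I)}c_j$. A running minimum of $F(u)-cu$ gives all values in
$O(s)$ operations.

In general, build the concave function $\varphi_r$ in $O(P)$ operations. It can
then be evaluated by binary search in $O(\log P)$ operations. For $v<v'$ and
$u<u'$, concavity gives
\[
 \varphi_r(v'-u)+\varphi_r(v-u')\le\varphi_r(v'-u')+\varphi_r(v-u).
\]
So the matrix $F(u)+\varphi_r(v-u)$, with rows in decreasing order of $v$ and
columns in increasing order of $u$, is Monge. Take the median $v$ and its
admissible columns. They are also admissible for every larger $v$, and we
search this rectangle. Then recurse on the smaller $v$ with these columns, and
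on the larger $v$ with the remaining columns. Every admissible entry lies in
one of the rectangles. Subproblems at one depth share no rows or columns, and
the depth is $O(\log P)$ because there are at most $P$ rows. Hence
$O(s\log P)$ evaluations suffice.
\end{proof}

\begin{proposition}[Cost of the sweep]\label{prop:sweep}
Suppose that $\V$ is supplied in increasing order and has at most $\omega$
points in any closed interval of length $Q_m$. If all fixed charges are equal,
then $\min_{v\in\V\cap E}F(v)$ can be computed in $O_m(M+nP+P\log P)$ operations
and $O_m(\omega+P)$ space. For arbitrary fixed charges, the term $M$ becomes
$M\log^2P$.
\end{proposition}
\begin{proof}
Sort $X$ and the offers once, and form the cells while reading $\V$. In each
cell, first compute the constants $w_r$. If the cell contains no anchor, compute
$F$ on it in increasing order by~\eqref{eq:F}, which needs neither $G$ nor $T$.
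Then compute $T$ by Lemma~\ref{lem:cell}, and $G$ by~\eqref{eq:G}. A cell
containing an anchor is a single point $a$. If $a>0$, compute $T(a)$, $G(a)$,
and $F(a)$ in this order, which is possible because $T(a)$ uses only levels
$u<a$. In every cell, finish with~\eqref{eq:update}.

The levels $v-Q_r$ and the sets $S_r(I)$ are located by pointers that only move
forward. For fixed $r$, the sets $S_r(I)$ are disjoint, so the numbers $s$ of
Lemma~\ref{lem:cell} sum to at most $2M$. The $O(P)$ terms sum to
$O_m(P(n+M/P))=O_m(nP+M)$. This proves the time bounds. Values of $F$ and $G$
are needed only in the current cell and within distance $Q_m$ to its left, that
is, at no more than $P+\omega$ levels.
\end{proof}

\subsection{Generating the levels and bounding the running time}
Sorting all levels would cost an extra logarithmic factor, and storing them
would exceed our space bound. Both can be avoided.

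\begin{lemma}[Ordered generation]\label{lem:stream}
A sufficient set with $M=O_m(n^{m+1})$ and $\omega=O_m(n^m)$ can be listed in
increasing order in $O_m(n^{m+1})$ operations and $O_m(n^m)$ space.
\end{lemma}
\begin{proof}
Let
\[
 \mathcal B=\Bigl\{a\pm\sum_{r=1}^{m-1}k_rQ_r-nQ_m:\
 a\in\A,\ k_r\in\{0,\ldots,n\}\Bigr\},
\]
so that $|\mathcal B|=O_m(n^m)$. Let $\V$ consist of the points of $[0,H]$ in
the progressions $y,y+Q_m,\ldots,y+2nQ_m$ with $y\in\mathcal B$. This set is
sufficient, $M\le(2n+1)|\mathcal B|$, and $\omega\le2|\mathcal B|$.

Sort $\mathcal B$ into a list, and start an empty first-in first-out queue.
Repeatedly remove the smaller of their front elements, report it, and append
its successor in its progression, if there is one, to the queue. By induction,
the reported values are nondecreasing and the queue is sorted, since each
appended value is the latest reported value plus $Q_m$. The queue holds at most
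one element of each progression. Repeated values and values outside $[0,H]$ are
dropped from the output. After sorting, each of the $(2n+1)|\mathcal B|$ steps
takes constant time.
\end{proof}

\begin{theorem}[Fixed number of threshold values]\label{thm:main}
Fix $m\ge1$. Under either terminal policy, an optimal plan for an all-units
instance with $m$ positive threshold values, arbitrary prices, and arbitrary
inventory bounds can be computed in $O_m(n^{m+1})$ operations and $O_m(n^m)$
space. The same bounds hold for every instance of Section~\ref{sec:model} with
$P=O_m(n)$ offers and equal fixed charges. With $P=O_m(n)$ offers and arbitrary
nonnegative fixed charges, the time is $O_m(n^{m+1}\log^2n)$ and the space is
$O_m(n^m)$. Infeasibility is detected within these bounds.
\end{theorem}
\begin{proof}
Feed the levels of Lemma~\ref{lem:stream} to the sweep of
Proposition~\ref{prop:sweep}. By Proposition~\ref{prop:correct}, this gives the
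optimal value, or proves infeasibility, within the stated bounds.
Proposition~\ref{prop:recovery} recovers a plan.
\end{proof}

\section{Limits on further improvement}\label{sec:lower}
We specify instances by their windows. Let $[l_t,r_t]$, $t=1,\ldots,n$, be
intervals with
\begin{equation}
 l_1=0,\qquad l_t\le l_{t+1}\le r_t\le r_{t+1}\quad(t<n).\label{eq:chain}
\end{equation}
Put $D_t=l_{t+1}$ for $t<n$, $D_n=r_n$, $B_t=r_t-D_t$, and $h_t=0$. Demands and
bounds are then nonnegative, $W_t=[l_t,r_t]$, and $\kappa=0$. Since $B_n=0$,
the two terminal policies coincide.

\subsection{Price-independent level sets}
On all-units instances, our algorithm spends $O_m(1)$ amortized operations per
generated level. The number of levels cannot be reduced in order of magnitude
without consulting the prices.

\begin{proposition}[Size of a level set]\label{prop:levels}
For every $m\ge1$ and even $n\ge4$, there are demands, inventory bounds, and $m$
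thresholds with the following property. If a finite set $\V$ contains the
cumulative purchases of some optimal plan for every choice of all-units prices,
then $|\V|=\Omega_m(n^{m+1})$.
\end{proposition}
\begin{proof}
Write $n=2k+2$, $\eta=\frac12(k+1)^{-m-2}$, and $Q_r=1+\eta(k+1)^r$. Then
$k\eta+(k+1)(Q_m-1)\le\frac12$. The windows
\[
 [0,k\eta];\quad[\theta\eta,\theta\eta+Q_1]\ (0\le\theta<k);\quad
 [i,i+\tfrac32]\ (1\le i\le k);\quad[k+1,k+2],
\]
with integer $\theta$ and $i$, satisfy~\eqref{eq:chain}. Choose one $\theta$ and
indices $r_1,\ldots,r_k\in\{1,\ldots,m\}$. Give price zero to the first and last
periods, and to orders of at least $Q_1$ in the chosen window
$[\theta\eta,\theta\eta+Q_1]$. Give price one to orders of at least $Q_{r_i}$ in
the window $[i,i+\frac32]$. All other prices equal $\Pi\ge1$.

A plan that never pays $\Pi$ must order in the chosen window, and that order
fills the window. It must also order in each $[i,i+\frac32]$, the only window
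containing $i+\frac34$. Its cost is therefore at least $\sum_iQ_{r_i}$. Exactly
one such plan attains this cost, and it passes through the levels
$\theta\eta+Q_1+Q_{r_1}+\cdots+Q_{r_i}$ for $0\le i\le k$. Positive orders of
plans on $\V$ are at least the smallest gap of $\V$. For large $\Pi$, an optimal
plan on $\V$ therefore never pays $\Pi$, and it is the plan just described.

Thus $\V$ contains $\theta\eta+Q_1+\sum_rk_rQ_r$ whenever $0\le\theta<k$ and
$\sum_rk_r\le k$. The fractional part of this level determines
$\theta+\sum_rk_r(k+1)^r$, and hence $\theta,k_1,\ldots,k_m$. So
$|\V|\ge k\binom{k+m}{m}$.
\end{proof}

This proposition does not constrain algorithms that treat levels implicitly.
The remaining results apply to all algorithms.

\subsection{Simulating sums with $m$ thresholds}
An instance of \textsc{Guarded Sum} consists of nonempty sets of start values
and accepting values, and a nonempty sequence of stages. Each stage is a
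nonempty list of options. An option has an increment and a \emph{guard}, which
is a union of disjoint intervals. All numbers are nonnegative integers. A run
begins with a start value $z$. In each stage it selects one option and adds its
increment to $z$; the new value must lie in the guard of that option. The
question is whether some run ends at an accepting value.

\begin{lemma}[Simulation]\label{lem:simulation}
Let $m\ge3$ and $R\ge2$ be integers. Consider a \textsc{Guarded Sum} instance
with $s$ options, all with increments below $R^{m-1}$, and with $g$ start
values, accepting values, and guard intervals in total. There is an all-units
instance with integer data, $O(smR+g)$ periods, at most one positive threshold
per period, and at most $m$ threshold values, together with a budget, such that
the budget can be met if and only if an accepting run exists. Its numbers have
bit length polynomial in $m$, $\log(sR)$, and the bit length of the given
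numbers, and it can be built in time $O(smR+g)$ times such a polynomial.
\end{lemma}
\begin{proof}
We first build a graph whose paths encode selections of options, and then turn
its arcs into periods.

\emph{The graph.} Vertices are integers, called stations. An arc of type $r$
goes from a station $\sigma$ to $\sigma+a_r$ and has \emph{excess} $e_r$, where
\[
 (a_1,e_1)=(2,0),\quad(a_2,e_2)=(3,R+1),\quad(a_3,e_3)=(4,2),
\]
and $(a_r,e_r)=(2,2R^{r-2})$ for $4\le r\le m$. The graph is a concatenation of
the pieces in Table~\ref{tab:pieces}. The first piece has base $0$, and each
further base is the previous base plus the previous advance. All bases are even.

\begin{table}[htbp]\centering\small
\caption{Pieces of the graph. Stations are relative to the base, and arrows are
labeled by type. The starred arc receives a longer window.}\label{tab:pieces}
\begin{tabular}{lclll}
\toprule
Piece&Advance&Main track&Side track&Other arc\\
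\midrule
Entry, exit&2&$0\xrightarrow{1}2$&&\\
Digit $0$&4&$0\xrightarrow{3}4$&$1\xrightarrow{1*}3\xrightarrow{1}5$&\\
Digit $1$&6&$0\xrightarrow{2}3\xrightarrow{2}6$&$1\xrightarrow{3}5\xrightarrow{1}7$&\\
Digit $i$, $2\le i\le m-2$&2&$0\xrightarrow{i+2}2$&$1\xrightarrow{1}3$&\\
Switch&2&$0\xrightarrow{1}2$&$1\xrightarrow{1}3$&crossing $0\xrightarrow{2}3$\\
Reset&4&&&$1\xrightarrow{2}4$\\
\bottomrule
\end{tabular}
\end{table}

The two tracks share no station. In digit piece $i$, the total excess on the
main track is that on the side track plus $2R^i$.

Begin with an entry piece. For each stage, sort its increments as
$\xi_1\le\xi_2\le\cdots$ and put $\xi_0=0$. For its $k$th option, write
$\xi_k-\xi_{k-1}=\sum_{i=0}^{m-2}\delta_iR^i$ in base $R$. Append $\delta_i$
copies of digit piece $i$ for every $i$, and then a switch. Close each stage
with a reset. Finish with an exit piece, and call its last station $\sigma^*$.

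A path from $0$ to $\sigma^*$ enters each stage on the main track and must leave
through the reset. It therefore uses exactly one crossing in the stage, and this
selects an option. If it selects the $k$th option, its excess in the stage is
$2\xi_k$ plus a constant of the stage. Give the path an initial \emph{offset}
$2z$, where $z$ is a start value, and add the excess of each traversed arc. Just
after the crossing of an option $o$, the offset is $2z+\lambda_o$, where $z$ is
now the updated sum and $\lambda_o\ge e_2$ depends only on $o$. At the exit the
offset is $2z+\lambda^*$, where $z$ is the final sum and $\lambda^*$ is a
constant. Each of these constants is a sum of excesses of distinct arcs.

\emph{The windows.} Let $Z$ be the total excess of all arcs plus twice the
largest start value, accepting value, or guard endpoint. Put $\Lambda=2Z$ and
$Q_r=a_r\Lambda+e_r$; in this proof the thresholds are not numbered by size. The
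\emph{zone} of station $\sigma$ is $[\sigma\Lambda,\sigma\Lambda+Z]$. Zones are
disjoint, and offset $\zeta$ at station $\sigma$ represents the level
$\sigma\Lambda+\zeta$.

The first and last periods have price zero, and their windows are the zones of
$0$ and $\sigma^*$. An arc $\sigma\to\sigma'$ gives one period with window
$[\sigma\Lambda,\sigma'\Lambda+Z]$, with these exceptions:
\begin{itemize}
\item A starred arc has the window $[(\sigma-1)\Lambda,\sigma'\Lambda+Z]$.
\item The entry arc has a window $[2z,2\Lambda+2z]$ for each start value $z$.
\item The exit arc has a window
 $[\sigma\Lambda+2z+\lambda^*,\sigma'\Lambda+2z+\lambda^*]$ for each accepting
 value $z$.
\item The crossing of option $o$ has a window
 $[\sigma\Lambda+2z'+\lambda_o-e_2,\ \sigma'\Lambda+2z''+\lambda_o]$ for each
 interval $[z',z'']$ of its guard.
\end{itemize}
List the windows piece by piece. Written as pairs of end zones, the order is
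$(0,3),(0,4),(3,5)$ in digit piece $0$, and $(0,3),(1,5),(3,6),(5,7)$ in digit
piece $1$. It is $(0,2),(1,3)$ in the other digit pieces and in a switch, with
the crossing windows placed between these two. Windows of the same arc are
listed in increasing order. Within a piece, both ends are then nondecreasing. A
piece with advance $a$ has left ends in zones $0,\ldots,a-1$ and right ends in
zones $2,\ldots,a+1$, so both ends also increase between pieces. Successive
windows meet, since every reset follows a switch and the exit follows a reset.
Thus~\eqref{eq:chain} holds.

\emph{The prices.} Let $\pi(\sigma)=\lfloor\sigma/2\rfloor$, and let the budget
be $\pi(\sigma^*)$. A period of an arc $\sigma\to\sigma'$ of type $r$ has
threshold $Q_r$, discounted price $(\pi(\sigma')-\pi(\sigma))/Q_r>0$, and
regular price $\pi(\sigma^*)+1$.

\emph{From a run to a plan.} Follow the path of an accepting run with tight
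discounted tiles, and fill the two ends of $[0,H]$ at price zero. All offsets
lie in $[0,Z]$. The start value, the guards, and the accepting value provide
windows for the entry, crossing, and exit tiles. The costs telescope to
$\pi(\sigma^*)$, and Lemma~\ref{lem:tiling} gives a plan within the budget.

\emph{From a plan to a run.} Suppose that the budget can be met. By
Lemma~\ref{lem:normal}, some complete tiling within the budget has integer cut
points. It pays no regular price, as a single unit at that price exceeds the
budget. A tile of an unstarred arc $\sigma\to\sigma'$ lies in
$[\sigma\Lambda,\sigma'\Lambda+Z]$ and has length at least
$(\sigma'-\sigma)\Lambda$. It thus starts in zone $\sigma$ and ends in zone
$\sigma'$. A tile of price zero stays within one zone.

Consider a starred tile, in a piece with base $\sigma$. Starred windows are
pairwise disjoint and contain neither $0$ nor $H$. Each has length
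$3\Lambda+Z<2Q_1$, and so holds at most one tile. Hence both neighbors of the
tile are unstarred, and its ends lie in zones of stations. As $\sigma+2$ is not
a station, these zones are among $\sigma$, $\sigma+1$, and $\sigma+3$. The tile
has length at least $2\Lambda$, so it ends in zone $\sigma+3$ and starts in zone
$\sigma$ or $\sigma+1$. Since $\sigma$ is even, $\pi(\sigma)=\pi(\sigma+1)$.

It follows that every tile costs at least the increase of $\pi$ between its end
zones, and that a tile of an arc costs exactly this amount only if it is tight.
The increases sum to the budget, so all tiles of arcs are tight. A tight starred
tile has length $2\Lambda<3\Lambda-Z$ and must start in zone $\sigma+1$. The
tiles of arcs therefore trace a path from $0$ to $\sigma^*$, and each adds the
excess of its arc to the offset. The entry window forces an initial offset $2z$
with $z$ a start value. The crossing windows enforce the guards, and the exit
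window forces an accepting value.

Finally, multiply all prices and the budget by $Q_1\cdots Q_m$ to make them
integers. Each option contributes $O(mR)$ pieces, which gives the size bounds.
\end{proof}

\subsection{Hardness in the number of threshold values}
Both reductions below use the following test. Suppose that a run makes $S$
\emph{claims} $v_1,\ldots,v_S\in\{0,\ldots,A-1\}$. Claim $i$ concerns a fixed
group $j(i)\in\{1,\ldots,k\}$, and $\Delta_j$ claims concern group $j$. The run
keeps one counter per group and one square counter, all initially zero. Claim
$i$ adds $v_i$ to counter $j(i)$ and $v_i^2$ to the square counter. For each
group, a closing stage chooses $\alpha_j\in\{0,\ldots,A-1\}$. It adds
$\Delta_j(A-\alpha_j)$ to counter $j$ and $\Delta_j(A^2-\alpha_j^2)$ to the
square counter.

The test is passed if each counter $j$ ends at $\Delta_jA$ and the square
counter ends at $SA^2$. Equivalently, $\sum_{i:j(i)=j}v_i=\Delta_j\alpha_j$ for
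all $j$, and $\sum_iv_i^2=\sum_j\Delta_j\alpha_j^2$. These equations give
\[
 \sum_i(v_i-\alpha_{j(i)})^2=\sum_iv_i^2-\sum_j\Delta_j\alpha_j^2=0.
\]
So the test is passed exactly when $v_i=\alpha_{j(i)}$ for all $i$. We store
the counters as mixed-radix digits of $z$, with radix $2SA$ for a group and
$2SA^2$ for the squares. No carries occur.

\begin{theorem}[Conditional bound on the exponent]\label{thm:formula}
Fix $m\ge3$ and $0<\varepsilon\le1$. Suppose that all-units instances with at
most $m$ threshold values and integer data of bit length at most $L$ can be
solved in time $n^{m-\varepsilon}L^{O(1)}$. Then satisfiability of formulas over
$\{\wedge,\vee,\neg\}$ with $N$ variables and $S$ leaves can be decided in time
$2^{(1-\varepsilon/(2m))N}S^{O(1)}$.
\end{theorem}
\begin{proof}
Move the negations to the leaves. Replace conjunctions by series composition
and disjunctions by parallel composition. This gives an acyclic network with $S$
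arcs labeled by literals, in which an assignment satisfies the formula exactly
when some source--sink path has only true labels. Number the nodes topologically
within $\{0,\ldots,S\}$, with source $0$, and list the arcs by increasing tail.

Let $\gamma=\lceil4m/\varepsilon\rceil$, and add fewer than $m\gamma$ variables
so that $N=m\gamma\nu$ for an integer $\nu$. Put $A=2^\nu$. An assignment to the
first $\gamma\nu$ variables is a number $\theta<A^\gamma$. Divide the other
variables into $k=(m-1)\gamma$ groups of $\nu$ variables. From most to least
significant, the digits of $z$ are $\theta$, a node digit with radix $2S+1$, and
the counters of the test. The start values have any $\theta$ and all other
digits zero.

Each arc $(u,u')$ gives one stage, which makes a claim $v$ about the group
containing its variable. If that variable is among the first $\gamma\nu$, use
group $1$. For each $v$ there are two options. One only records the claim. The
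other also adds $u'-u$ to the node digit. Its guard requires that the new node
digit be $u'$ and that the label be true under $\theta$ and $v$. This guard
consists of at most $A^\gamma$ intervals. The closing stages come last. Every
other guard is the full range of $z$. The node digit is at most $S$ before each
addition, so it never carries into $\theta$. The accepting values have any
$\theta$, the sink as node digit, and counters that pass the test.

In an accepting run, the changes of the node digit trace a source--sink path,
and all its labels are true under $(\theta,\alpha_1,\ldots,\alpha_k)$.
Conversely, a satisfying assignment and such a path give an accepting run.

No increment affects $\theta$, so each is less than
\[
 (2S+1)(2SA^2)(2SA)^k\le(3SA)^{k+2}\le R^{m-1},\qquad R=(3SA)^{\gamma+1},
\]
where the last inequality uses $m\ge3$. There are $s\le(2S+k)A$ options, and
$g\le(s+2)A^\gamma$. Lemma~\ref{lem:simulation} yields an instance with
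$L=S^{O(1)}$ and
\[
 n\le S^{O(1)}A^{\gamma+2}=S^{O(1)}\,2^{(1+2/\gamma)N/m}.
\]
Since $(1+2/\gamma)(1-\varepsilon/m)\le1-\varepsilon/(2m)$, it can be built and
solved in the stated time.
\end{proof}

Recent preprints report subexponential algorithms for satisfiability with
bounded clause width, so we do not rely on the exponential time hypothesis or
its strong form. Theorem~\ref{thm:formula} covers formulas of any depth. Even
for conjunctive normal form with unbounded clause width, \citet{kundu2026} list
the absence of a $(2-\delta)^NS^{O(1)}$ algorithm among the hypotheses not known
to be false.

\begin{theorem}[Period-dependent thresholds]\label{thm:hard}
Deciding whether an all-units instance has a plan within a given budget is
NP-hard, and is W[1]-hard when parameterized by the number of threshold values.
Both statements hold with zero holding costs and at most one positive threshold
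per period.
\end{theorem}
\begin{proof}
Deciding whether a simple graph has a clique of size $k$ is NP-hard, and
W[1]-hard with parameter $k$ \citep{downey1995}. Let the vertices be
$0,\ldots,A-1$, and assume that $2\le k\le A$ and that there is an edge. Use $k$
groups. For each pair $i<j$ of groups, create a stage whose options are the
ordered pairs $(v,v')$ of adjacent vertices. Such an option claims $v$ for group
$i$ and $v'$ for group $j$, so $S=k(k-1)$. Append the closing stages, start at
zero, let every guard be the full range, and accept if the test is passed. An
accepting run exists exactly when there are pairwise adjacent vertices
$\alpha_1,\ldots,\alpha_k$. All increments are below $(2SA)^{k+2}$.
Lemma~\ref{lem:simulation} with $R=2SA$ and $m=k+3$ completes a polynomial-time
reduction.
\end{proof}

\section{Discussion and conclusions}\label{sec:conclusion}
With all-units discounts, merging two orders of one period never raises their
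cost. Inventory bounds can then be enforced by a window condition on each order
separately, and the dynamic program no longer needs a period index. For a fixed
number of threshold values, this saves a factor of $n$ in both time and space.
The argument does not extend as it stands to order capacities, since a merged
order may exceed the capacity.

Under the satisfiability assumption of Section~\ref{sec:lower}, the best
possible exponent lies between $m$ and $m+1$ for every $m\ge3$. Its exact value
remains open, and the reduction gives no bound for one or two thresholds. By
Proposition~\ref{prop:levels}, a faster algorithm cannot enumerate a
price-independent set of levels. All results here are worst-case bounds; we have
not measured the performance of an implementation.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\section{Recovering a plan within the space bound}\label{app:recovery}
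A predecessor for every level would take $\Theta(M)$ space. We keep short
summaries at the anchors and recompute the tight tiles afterwards.

\begin{proposition}[Plan recovery]\label{prop:recovery}
For a feasible instance, an optimal plan can be recovered within the time and
space bounds of Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
Add the same infinitesimal $\epsilon>0$ to every fixed charge. Costs become
pairs, compared lexicographically. The sweep only adds and compares costs and
scales them by numbers independent of $\epsilon$. It therefore behaves as it
would for a sufficiently small real $\epsilon$, with constant overhead. Equal
fixed charges remain equal. The proof of Proposition~\ref{prop:correct} shows
that the best terminal value is at most $\OPT+\kappa+n\epsilon$. Every complete
tiling has unperturbed cost at least $\OPT+\kappa$. Hence the tiling that
produces this value is optimal and has at most $n$ tiles.

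The \emph{count vector} of a sequence of tight tiles lists how many have each
length $Q_r$. With each finite value of $F$, store the anchor from which its
final sequence of tight tiles starts, and the count vector of that sequence. At
an anchor this sequence is empty. With each finite value of $T$ or $G$, store
the last bridge, the summary of $F$ at the start of that bridge, and the count
vector of the tiles after it. With each $\beta_j$, store a minimizing level and
its summary. A summary has $O(m)$ entries and is obtained from that of a
minimizer in $O(m)$ operations. Keep permanently the summaries of $G$ at the
anchors and that of the best terminal value. Also keep each $w_r$, with a
minimizing offer, for every point and gap of $X$. These take $O_m(n)$ space.

Following the summaries backward yields all bridges. It also yields the starting
level $y$ and count vector $k$ of each intervening sequence of tight tiles. For
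such a sequence, form the acyclic graph on the integer vectors $0\le k'\le k$.
The arc that reaches $k'$ by increasing coordinate $r$ by one has cost
$w_r(y+\sum_ik'_iQ_i)$. The original sequence is a path from $0$ to $k$. Every
such path of finite cost is a sequence of tight tiles with the same endpoints,
so a shortest path is a replacement of no greater cost.

Write $|k|=\sum_rk_r$. The graph has at most $(|k|+1)^m$ vertices, and an arc
cost is found by binary search in $X$. The numbers $|k|$ sum to at most $n$, so
the graphs of the nonempty sequences have at most $(2n)^m$ vertices in total.
All shortest paths take $O_m(n^m\log n)$ operations and $O_m(n^m)$ space.
Lemma~\ref{lem:tiling} converts the resulting tiling into an optimal plan in
$O(n)$ further operations.
\end{proof}

\begin{thebibliography}{21}
\bibitem[Abboud et~al.(2022)]{abboud2022}
Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D., 2022. SETH-based lower
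bounds for Subset Sum and Bicriteria Path. ACM Transactions on Algorithms 18,
Article 6.
\bibitem[Abboud et~al.(2016)]{abboud2016}
Abboud, A., Hansen, T.D., Vassilevska Williams, V., Williams, R., 2016.
Simulating branching programs with edit distance and friends. Proceedings of
STOC 2016, 375--388.
\bibitem[Abboud et~al.(2014)]{abboud2014}
Abboud, A., Lewi, K., Williams, R., 2014. Losing weight by gaining edges.
Proceedings of ESA 2014, 1--12.
\bibitem[Aggarwal et~al.(1987)]{aggarwal1987}
Aggarwal, A., Klawe, M.M., Moran, S., Shor, P., Wilber, R., 1987. Geometric
applications of a matrix-searching algorithm. Algorithmica 2, 195--208.
\bibitem[Behrend(1946)]{behrend1946}
Behrend, F.A., 1946. On sets of integers which contain no three terms in
arithmetical progression. Proceedings of the National Academy of Sciences 32,
331--332.
\bibitem[Downey and Fellows(1995)]{downey1995}
Downey, R.G., Fellows, M.R., 1995. Fixed-parameter tractability and completeness
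II: On completeness for W[1]. Theoretical Computer Science 141, 109--131.
\bibitem[Florian and Klein(1971)]{florian1971}
Florian, M., Klein, M., 1971. Deterministic production planning with concave
costs and capacity constraints. Management Science 18, 12--20.
\bibitem[Koca et~al.(2014)]{koca2014}
Koca, E., Yaman, H., Akt\"urk, M.S., 2014. Lot sizing with piecewise concave
production costs. INFORMS Journal on Computing 26, 767--779.
\bibitem[Kundu et~al.(2026)]{kundu2026}
Kundu, M., Panolan, F., Saurabh, S., Xue, J., Zehavi, M., 2026. After ETH:
Foundations of subexponential parameterized algorithms. arXiv:2612.03668.
\bibitem[Li et~al.(2012)]{li2012}
Li, C.-L., Ou, J., Hsu, V.N., 2012. Dynamic lot sizing with all-units discount
and resales. Naval Research Logistics 59, 230--243.
\bibitem[Love(1973)]{love1973}
Love, S.F., 1973. Bounded production and inventory models with piecewise concave
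costs. Management Science 20, 313--318.
\bibitem[Mehiri et~al.(2026)]{mehiri2026}
Mehiri, E.-M., Absi, N., Suzanne, E., 2026. Grid theory and polynomiality in
dynamic lot-sizing. arXiv:2610.03559.
\bibitem[Ou(2017)]{ou2017}
Ou, J., 2017. Improved exact algorithms to economic lot-sizing with piecewise
linear production costs. European Journal of Operational Research 256, 777--784.
\bibitem[Papadopoulos(2026a)]{papcritical}
Papadopoulos, K., 2026a. Critical-state algorithms for lot sizing with all-units
discounts and variable inventory bounds. arXiv:2610.23253.
\bibitem[Papadopoulos(2026b)]{papmonge}
Papadopoulos, K., 2026b. Monge matrix searching for lot sizing with
piecewise-concave production costs. arXiv:2610.03277.
\bibitem[Papadopoulos(2026c)]{pappl}
Papadopoulos, K., 2026c. A novel exact algorithm for economic lot-sizing with
piecewise linear production costs. Journal of Global Optimization 96, 171--205.
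\bibitem[Papadopoulos(2026d)]{papmono}
Papadopoulos, K., 2026d. An $O(n\log n)$ algorithm for single-item lot sizing
with a one-breakpoint all-units discount and non-increasing prices.
arXiv:2510.11368v4.
\bibitem[Papadopoulos(2026e)]{papuncap}
Papadopoulos, K., 2026e. An $O(n\log n)$ algorithm for uncapacitated single-item
lot sizing with a one-breakpoint all-units discount and arbitrary prices.
arXiv:2611.23562.
\bibitem[Swoveland(1975)]{swoveland1975}
Swoveland, C., 1975. A deterministic multi-period production planning model with
piecewise concave production and holding-backorder costs. Management Science 21,
1007--1013.
\bibitem[Wagelmans et~al.(1992)]{wagelmans1992}
Wagelmans, A., van Hoesel, S., Kolen, A., 1992. Economic lot sizing: An
$O(n\log n)$ algorithm that runs in linear time in the Wagner--Whitin case.
Operations Research 40, S145--S156.
\bibitem[Wolsey(2006)]{wolsey2006}
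Wolsey, L.A., 2006. Lot-sizing with production and delivery time windows.
Mathematical Programming 107, 471--489.
\end{thebibliography}
\end{document}
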